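\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\SP}{\mathsf{sp}}
\newcommand{\WP}{\mathsf{wp}}
\newcommand{\WHP}{\mathsf{whp}}
\newcommand{\lfp}{\mathsf{lfp}\,}
\newcommand{\Loop}{C^{\langle e,e'\rangle}}
\newcommand{\Choice}{\{C_1\}\,\Box\,\{C_2\}}
\newcommand{\nondet}{\mathtt{nondet()}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Quantitative Weakest Hyper Pre, Revisited:\\
A Short Soundness Proof via Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the \emph{weakest hyper pre} of Zhang, Zilberstein, Kaminski, and Silva evaluates a hyperquantity at the \emph{strongest post}, and that the strongest post agrees with the denotational semantics. Weights lie in a naturally ordered continuous semiring, which may be noncommutative or partial. In the partial case, the second statement holds whenever the semantics and the strongest post are defined. The original proof handles loops by two inductions on Kleene iterates and a limit argument. We instead (i)~solve both loop equations by the classical geometric series and (ii)~move brackets. We also show that the definedness condition cannot be dropped for the original rules.
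\end{abstract}

\section{Introduction}

\emph{Hoare Logic}~\cite{Hoare} specifies single runs of a program. \emph{Hyperproperties}~\cite{CS}, such as noninterference, constrain several runs at once, and can be proved or refuted in Hyper Hoare Logic~\cite{DM} and Outcome Logic~\cite{Zil}. Zhang, Zilberstein, Kaminski, and Silva~\cite{ZZKS} developed a matching predicate transformer, $\WHP$, for programs weighted in a semiring. Their central result has two halves:
\[
\WHP\sem{C}(F)(f)=F\bigl(\SP\sem{C}(f)\bigr)
\qquad\text{and}\qquad
\SP\sem{C}(f)(\tau)=\bigoplus_{\sigma}f(\sigma)\odot\sem{C}(\sigma,\tau).
\]
The first half is close to a definition, because the loop rule of $\WHP$ calls $\SP$. The second half connects both transformers to what the program does, and it contains the work. The semantics of a loop and its strongest post are given by least fixed points of different maps on different spaces.

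The only proof of the general statement known to us is in Appendix~A.1 of~\cite{ZZKS}. Its loop case has three stages. A first induction moves one execution of the body across the $m$-th forward Kleene iterate, using a separate prequantity for every state. A second induction uses this to match the forward and backward iterates. Finally, Kleene's theorem and continuity carry the equation to the limit.

In this paper, we replace those stages by one short lemma and one line of algebra (Section~\ref{sec:overview}). We need no comparison of iterates, no fixed point theorem, and no continuity lemma for transformers. After recalling the setting (Section~\ref{sec:semantics}), we obtain both halves for the original rules (Section~\ref{sec:main}). Over a total continuous semiring there is no side condition. Over a partial one, the second half assumes that $\sem{C}$ and $\SP\sem{C}(f)$ are defined, as its statement in~\cite{ZZKS} presupposes. Section~\ref{sec:defined} examines this assumption. All proofs are in the appendices, and they use no result of~\cite{ZZKS}.

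Solving linear equations by geometric series is classical~\cite{Conway,KS,MA}, and our argument for the first half is that of~\cite{ZZKS} in condensed form. Our contribution is to reduce the second half to the classical idea, in a way that remains valid when sums are partial.

\section{Overview: Loops as Linear Equations}\label{sec:overview}

Suppose for now that all sums exist. View $\sem{C}$ as a matrix indexed by states, and $f$ as a row vector. The goal is then $\SP\sem{C}(f)=f\sem{C}$. For sequential composition this is associativity, and for choice it is distributivity.

For a loop, let $A$ be the matrix of one guarded pass through the body, and let $B$ be the matrix of the exit. The semantics is the least solution of $X=B\oplus AX$, which is $\bigoplus_n A^nB$. The strongest post takes the least solution of $X=f\oplus XA$, which is $\bigoplus_n fA^n$, and multiplies it by $B$. So the loop case is
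\[
\Bigl(\bigoplus_n fA^n\Bigr)B\;=\;\bigoplus_n fA^nB\;=\;f\Bigl(\bigoplus_n A^nB\Bigr).
\]
We never form the star $\bigoplus_n A^n$. In a partial semiring it can be undefined even when all three expressions above are defined.

\section{Syntax and Semantics}\label{sec:semantics}

\subsection{Algebraic Preliminaries}

Fix a semiring $\langle U,\oplus,\odot,\zero,\one\rangle$ in which $\oplus$ may be partial and $\odot$ is total. Its \emph{natural order}, $u\le v$ iff $u\oplus w=v$ for some $w$, is assumed to be a partial order. We write $s\simeq t$ to mean that if either side is defined, then both are and they are equal. As in~\cite{ZZKS}, the semiring is complete and continuous. We use these assumptions only through the following laws.
\begin{itemize}
\item[(S1)] If $(J_k)_k$ partitions $I$, then $\bigoplus_k\bigoplus_{i\in J_k}u_i\simeq\bigoplus_{i\in I}u_i$.
\item[(S2)] If $u=\bigoplus_i u_i$ is defined, then $v\odot u=\bigoplus_i v\odot u_i$ and $u\odot v=\bigoplus_i u_i\odot v$.
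\item[(S3)] A sum is defined iff all its finite subsums are, and it is then their supremum.
\end{itemize}
The first two are the completeness axioms. The third is the standard meaning of an infinite sum in a continuous semiring~\cite[Definition~3.5]{Zil}. It is used in~\cite{ZZKS} in the form of continuity of infinite sums, and the result is false without it (Example~\ref{ex:sup}). The semiring is \emph{total} if every sum is defined.

\subsection{States, Quantities, and Matrices}

Let $\Sigma$ be the set of \emph{states}, the maps from a finite set of variables to $\mathbb{N}$. The state $\sigma[x/\alpha]$ is $\sigma$ with $x$ set to $\alpha$. A \emph{quantity} is a map $f\colon\Sigma\to U$, and $f[x/\alpha]$ is the quantity $\sigma\mapsto f(\sigma[x/\alpha])$. The bracket $[\varphi]$ is $\one$ where $\varphi$ holds and $\zero$ elsewhere. We identify an expression with the function on states that it denotes.

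Matrices over $U$ are added and ordered entrywise, and multiplied by
\[
(MN)(\sigma,\tau)=\bigoplus_{\iota}M(\sigma,\iota)\odot N(\iota,\tau).
\]
A matrix is defined when all its entries are. Quantities are matrices with one row. Let $D_e$ be the diagonal matrix with entries $e(\sigma)$. Products with $D_e$ are always defined, and $fD_e$ is the pointwise product $f\odot e$. Matrices obey three laws.
\begin{itemize}
\item[(M1)] If $KM$ and $MN$ are defined, then $(KM)N\simeq K(MN)$.
\item[(M2)] If $M=\bigoplus_iM_i$ is defined, then $KM\simeq\bigoplus_iKM_i$ and $MN\simeq\bigoplus_iM_iN$.
\item[(M3)] Lowering the arguments of a defined sum or product keeps it defined and can only lower its value.
\end{itemize}
In (M1) and (M2), law (S2) turns the two sides of each entry into iterated sums of the same doubly indexed family, so (S1) applies. For (M3), write each old argument as the new one plus a remainder, and expand by (S1) or (M2).

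\subsection{Weighted Programs}

The programs of~\cite{ZZKS} are built from assignment, nondeterministic assignment, weighting, sequencing, choice, and iteration. The loop $\Loop$ runs its body with weight $e$ or exits with weight $e'$. In matrix notation, their semantics is
\begin{align*}
\sem{x:=e}(\sigma,\tau)&=\bigl[\sigma[x/e(\sigma)]=\tau\bigr], &
\sem{C_1;C_2}&=\sem{C_1}\sem{C_2},\\
\sem{x:=\nondet}(\sigma,\tau)&=\textstyle\bigoplus_{\alpha\in\mathbb{N}}\bigl[\sigma[x/\alpha]=\tau\bigr], &
\sem{\Choice}&=\sem{C_1}\oplus\sem{C_2},\\
\sem{\odot\,e}&=D_e, &
\sem{\Loop}&=\lfp\Phi,
\end{align*}
where $\Phi(X)=D_e(\sem{C}X)\oplus D_{e'}$. For a partial map $\Theta$, we let $\lfp\Theta$ be the least $X$ with $\Theta(X)=X$, if there is one. We call $\sem{C}$ \emph{defined} if these clauses give a value to $C$ and to all its subprograms.

\section{Quantitative Weakest Hyper Pre}\label{sec:main}

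\subsection{The Strongest Post as a Matrix Product}

\begin{definition}[Strongest Post~\cite{ZZKS}]
The transformer $\SP\sem{C}$ on quantities is given by the middle column of Table~\ref{tab:rules}.
\end{definition}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Program & $\SP$ at $f$ & $\WHP$ at $F$\\
\midrule
$x:=e$ & $\bigoplus_\alpha f[x/\alpha]\odot[x=e[x/\alpha]]$
 & $\lambda f.\,F\bigl(\bigoplus_\alpha f[x/\alpha]\odot[x=e[x/\alpha]]\bigr)$\\
$x:=\nondet$ & $\bigoplus_\alpha f[x/\alpha]$
 & $\lambda f.\,F\bigl(\bigoplus_\alpha f[x/\alpha]\bigr)$\\
$\odot\,e$ & $f\odot e$ & $\lambda f.\,F(f\odot e)$\\
$C_1;C_2$ & $\SP\sem{C_2}(\SP\sem{C_1}(f))$ & $\WHP\sem{C_1}(\WHP\sem{C_2}(F))$\\
$\Choice$ & $\SP\sem{C_1}(f)\oplus\SP\sem{C_2}(f)$
 & $\bigoplus_{\nu_1,\nu_2}F(\nu_1\oplus\nu_2)\odot\WHP\sem{C_1}([\nu_1])$\\
 & & $\qquad\qquad{}\odot\WHP\sem{C_2}([\nu_2])$\\
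$\Loop$ & $(\lfp\Psi_f)\odot e'$ & $\lambda f.\,F\bigl((\lfp\Psi_f)\odot e'\bigr)$\\
\bottomrule
\end{tabular}
\caption{The rules of~\cite{ZZKS} with abbreviations expanded. Here $\Psi_f(X)=f\oplus\SP\sem{C}(X\odot e)$.}
\label{tab:rules}
\end{table}

The following lemma computes both $\lfp\Phi$ and $\lfp\Psi_f$.

\begin{lemma}[Geometric Series]\label{lem:series}
Let $L$ be the map $X\mapsto AX$ or the map $X\mapsto XA$, for a $\Sigma\times\Sigma$ matrix $A$. The equation $X=b\oplus L(X)$ has a solution iff $s=\bigoplus_{n\ge0}L^n(b)$ is defined, and then $s$ is its least solution. Consequently, if a restriction of $X\mapsto b\oplus L(X)$ to a downward closed set has a fixed point, then its least fixed point is $s$.
\end{lemma}

\begin{theorem}[Characterization of $\SP$]\label{thm:sp}
Let $C$ be a program and $f$ a quantity. If $\sem{C}$ and $\SP\sem{C}(f)$ are defined, which is always so in a total semiring, then $\SP\sem{C}(f)=f\sem{C}$. That is, for every state $\tau$,
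\[
\SP\sem{C}(f)(\tau)=\bigoplus_{\sigma\in\Sigma}f(\sigma)\odot\sem{C}(\sigma,\tau).
\]
\end{theorem}

The existence of the sum on the right is part of the conclusion. The top element assumed in~\cite{ZZKS} is not needed here.

\subsection{The Weakest Hyper Pre as Precomposition}

A \emph{hyperquantity} is an arbitrary map $F$ from quantities to $[0,\infty]$.

\begin{definition}[Weakest Hyper Pre~\cite{ZZKS}]
The transformer $\WHP\sem{C}$ on hyperquantities is given by the right column of Table~\ref{tab:rules}.
\end{definition}

In the choice rule, the outer operations act pointwise on values in $[0,\infty]$. They may be read as $(+,\cdot)$, with unit $1$ and $0\cdot\infty=0$, or as $(\sup,\min)$, with unit $\infty$. The test $[\nu]$ sends $\nu$ to the unit and every other quantity to $0$. To give the rules a value in partial semirings, we let a hyperquantity return $0$ on an undefined argument.

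\begin{theorem}[Characterization of $\WHP$]\label{thm:whp}
For every program $C$, hyperquantity $F$, and quantity $f$,
\[
\WHP\sem{C}(F)(f)=F\bigl(\SP\sem{C}(f)\bigr).
\]
If $\sem{C}$ and $\SP\sem{C}(f)$ are defined, this value is $F(f\sem{C})$.
\end{theorem}

\section{Well-definedness}\label{sec:defined}

Theorems~\ref{thm:sp} and~\ref{thm:whp} do not depend on this section. It shows that the two assumptions we made explicit are necessary, and how a change of rule removes the second.

\begin{example}[Sums Must Be Suprema]\label{ex:sup}
Take $U=\{0,1,\infty\}$ with the usual multiplication, where $0\cdot\infty=0$. Let a sum be $\infty$ if it has infinitely many nonzero terms, and the maximum of its terms otherwise. Then (S1) and (S2) hold and the binary operations are Scott continuous, but (S3) fails. Consider $(x:=x-1)^{\langle[x>0],[x=0]\rangle}$ with the single variable $x$, and let $f$ be constantly $1$. Then $\lfp\Psi_f=f$, so the strongest post at $x=0$ is $1$. But every state reaches $x=0$ with weight $1$, so the sum in Theorem~\ref{thm:sp} is $\infty$.
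\end{example}

\begin{example}[The Strongest Post Can Be Undefined]\label{ex:prob}
Take the probabilistic semiring $[0,1]$, in which sums above $1$ are undefined. The loop $(\odot\,1)^{\langle1/2,1/2\rangle}$ denotes the identity matrix. If $f$ is the point mass at $\sigma$, a fixed point of $\Psi_f$ must satisfy $X(\sigma)=1+X(\sigma)/2$. This has no solution in $[0,1]$.
\end{example}

The fixed point in Example~\ref{ex:prob} would be an expected number of visits to the loop head~\cite{Haase}, which can exceed $1$. The remedy is to apply the exit weight before summing. Define $\SP'$ and $\WHP'$ by Table~\ref{tab:rules}, with $(\lfp\Psi_f)\odot e'$ replaced in both columns by
\[
\bigoplus_{n\ge0}\bigl(T^n(f)\odot e'\bigr),\qquad\text{where }T(g)=\SP'\sem{C}(g\odot e).
\]
Call $e_1,e_2$ \emph{compatible} if $e_1\oplus e_2$ is defined. Call a program \emph{guarded} if it has no nondeterministic assignment, and its choices and loops have the forms $\{\odot\,e_1;C_1\}\,\Box\,\{\odot\,e_2;C_2\}$ and $C^{\langle e_1,e_2\rangle}$ with $e_1,e_2$ compatible. These are the programs that~\cite{ZZKS} admits over partial semirings. Call $f$ \emph{summable} if $|f|=\bigoplus_\sigma f(\sigma)$ is defined. Over $[0,1]$, the summable quantities are the subdistributions.

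\begin{theorem}[Guarded Programs]\label{thm:guarded}
Suppose that $U$ has a top element, $C$ is guarded, and $f$ is summable. Then $\sem{C}$ and $\SP'\sem{C}(f)$ are defined, and for every hyperquantity $F$,
\[
\SP'\sem{C}(f)=f\sem{C}\qquad\text{and}\qquad\WHP'\sem{C}(F)(f)=F(f\sem{C}).
\]
\end{theorem}

\section{Related Work}

\paragraph{Matrices and Kleene Algebra.}
Over total semirings, Lemma~\ref{lem:series} is the familiar solution of a linear system by a star; see Conway~\cite{Conway} and Kuich and Salomaa~\cite{KS} for this method. Manes and Arbib~\cite{MA} describe iteration by a series when addition is partial, and our reading of (S1) is theirs. Sedl\'ar~\cite{Sedlar} interprets a propositional version of the weighted programs of Batz et al.~\cite{Batz} as matrices, taking the series as the definition of the star.

\paragraph{Outcome Logic.}
The loop construct and the compatibility condition are due to Zilberstein~\cite{Zil}, as is the use of the top element in Appendix~\ref{app:guarded}. That line of work also writes the semantics of a loop as a sum of unrollings; see, for example, Li, Zilberstein, and Silva~\cite{LZS}. This corresponds to the backward one of our two series.

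\paragraph{Forward Transformers.}
The transformer $\SP$ generalizes the quantitative strongest post of Zhang and Kaminski~\cite{ZK}. For probabilistic programs, Haase et al.~\cite{Haase} identify the forward fixed point as an occupation measure and show that it yields the usual output distribution. This is a probabilistic counterpart of Theorem~\ref{thm:sp}. Ma et al.~\cite{Ma} use the forward series in that setting, obtaining it by Kleene iteration.

\section{Conclusion}

The strongest post multiplies by the matrix of a program, and the weakest hyper pre precomposes with the strongest post. Once the two loop equations are solved, the first fact is just associativity and distributivity. The same calculation works in partial semirings wherever the semantics and the strongest post are defined.

\appendix

\section{Quantitative Strongest Post}\label{app:sp}

\subsection{Proof of the Geometric Series Formula, Lemma~\ref{lem:series}}

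\begin{proof}
If $s$ is defined, then $s=b\oplus\bigoplus_nL(L^n(b))=b\oplus L(s)$ by (S1) and (M2). Conversely, let $X$ be a solution. Substituting the equation into itself and using (M2) gives
\[
X=b\oplus L(b)\oplus\dots\oplus L^{n-1}(b)\oplus L^n(X)\qquad\text{for every }n.
\]
So every partial sum of $s$ is defined and lies below $X$ in the natural order. By (S3), $s$ is defined and $s\le X$. The last claim follows because a downward closed set that contains a solution also contains $s$.
\end{proof}

\subsection{Proof of the Characterization of $\SP$, Theorem~\ref{thm:sp}}

\begin{proof}
We use structural induction on programs whose semantics is defined. For partial semirings we carry along one more claim, which is checked at the end:
\[
\text{the domain of }\SP\sem{C}\text{ is downward closed.}\tag{$\dagger$}
\]

\paragraph{The atomic statements:}
For weighting, $f\odot e=fD_e$. For either assignment, column $\tau$ of the matrix vanishes outside the rows $\tau[x/\alpha]$, $\alpha\in\mathbb{N}$. Its entry in row $\tau[x/\alpha]$ is $[\tau(x)=e(\tau[x/\alpha])]$ for $x:=e$, and $\one$ for $x:=\nondet$. Multiplying $f$ by this column gives exactly the sum in Table~\ref{tab:rules}.

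\paragraph{Sequencing and choice:}
By the induction hypothesis, the claims are
\[
(f\sem{C_1})\sem{C_2}\simeq f(\sem{C_1}\sem{C_2})
\qquad\text{and}\qquad
f\sem{C_1}\oplus f\sem{C_2}\simeq f(\sem{C_1}\oplus\sem{C_2}).
\]
These are (M1) and (M2).

\paragraph{The iteration $\Loop$:}
Put $A=D_e\sem{C}$ and $B=D_{e'}$. By (M1) and the induction hypothesis, $\Phi$ is a restriction of $X\mapsto B\oplus AX$, and $\Psi_f$ is a restriction of $X\mapsto f\oplus XA$. Their domains are downward closed, by (M3) and $(\dagger)$ for the body. Lemma~\ref{lem:series} gives
\[
\lfp\Phi=\bigoplus_nA^nB\qquad\text{and}\qquad\lfp\Psi_f=\bigoplus_nfA^n,
\]
where $A^nB$ is bracketed to the right and $fA^n$ to the left. All these terms are defined, so (M1) gives $(fA^{i+1})(A^jB)\simeq(fA^i)(A^{j+1}B)$, and hence $(fA^n)B=f(A^nB)$. Using (M2) twice,
\begin{equation}\label{eq:loop}
\SP\sem{\Loop}(f)=\Bigl(\bigoplus_nfA^n\Bigr)B=\bigoplus_n(fA^n)B=\bigoplus_nf(A^nB)=f\,\sem{\Loop}.
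\end{equation}

\paragraph{Definedness:}
In a total semiring, $\Phi$ and $\Psi_f$ are total by induction, and Lemma~\ref{lem:series} supplies their least fixed points. So everything is defined.

In general, to check $(\dagger)$, let $g\le f$ with $f$ in the domain. For every construct but iteration, the rule is defined at $g$ by (M3) and the induction hypothesis. For iteration, (M3) shows that $t=\bigoplus_ngA^n$ is defined and $t\le\lfp\Psi_f$. By the induction hypothesis, $\SP\sem{C}(t\odot e)$ is therefore defined and equals $tA$. Lemma~\ref{lem:series} now gives $\Psi_g(t)=g\oplus tA=t$ and $\lfp\Psi_g=t$.
\end{proof}

\section{Quantitative Weakest Hyper Pre}

\begin{proof}[Proof of Theorem~\ref{thm:whp}]
The right column of Table~\ref{tab:rules} determines $\WHP$ by recursion on the program. It therefore suffices to check that $F\mapsto F\circ\SP\sem{C}$ obeys those rules. For atomic statements and iteration, this is what the rule says. For sequencing, it is associativity of composition.

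For choice, evaluate the sum at $f$. The factor $[\nu_i](\SP\sem{C_i}(f))$ is the unit if $\nu_i=\SP\sem{C_i}(f)$, and $0$ otherwise. So at most one summand survives, and the sum is $F(\SP\sem{C_1}(f)\oplus\SP\sem{C_2}(f))$. If this argument is undefined, both sides are $0$.

The final claim is Theorem~\ref{thm:sp}.
\end{proof}

\section{Proofs of Section~\ref{sec:defined}}\label{app:guarded}

\begin{proof}[Proof of Theorem~\ref{thm:guarded}]
Suppose that $\bigoplus_iu_i$ is defined and the quantities $r_i$ are summable. Since $u_i\odot|r_i|\le u_i\odot\top$, the sum $\bigoplus_iu_i\odot|r_i|$ is defined by (S2) and (M3). Expanding and regrouping it shows that $\bigoplus_iu_i\odot r_i$ is defined and summable. Call a matrix summable if its rows are. It follows that for summable $M,N$ and compatible $e_1,e_2$, both $MN$ and $D_{e_1}M\oplus D_{e_2}N$ are defined and summable.

We first show by structural induction that $\sem{C}$ is defined and summable. Assignments and weightings have at most one nonzero entry per row. Sequencing and guarded choice were just treated. For a loop, $\Phi$ maps summable matrices to summable matrices. So, with $A$ and $B$ as before, each $\Phi^n(\zero)=\bigoplus_{k<n}A^kB$ is summable. For fixed $\sigma$, every finite subsum of the family $(A^kB)(\sigma,\tau)$, indexed by $(k,\tau)$, is therefore defined. By (S3) and (S1), $\bigoplus_kA^kB$ is defined and summable. It thus lies in the domain of $\Phi$, and equals $\lfp\Phi$ by Lemma~\ref{lem:series}.

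Hence $f\sem{C}$ is defined and summable whenever $f$ is summable. We now show $\SP'\sem{C}(f)=f\sem{C}$ by structural induction. The atomic, sequencing, and choice cases are the identities of Appendix~\ref{app:sp}, which hold as soon as one side is defined. For a loop, every $fA^n$ and $(fA^n)D_e$ is summable, so the induction hypothesis gives $T^n(f)=fA^n$. The new rule thus returns $\bigoplus_n(fA^n)B$. Read from right to left, the last two steps of~\eqref{eq:loop} show that this sum is defined and equals $f\sem{\Loop}$.

Finally, the proof of Theorem~\ref{thm:whp} needs only that the two loop rules contain the same expression, so it applies to $\WHP'$ and $\SP'$.
\end{proof}

\end{document}
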